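# On the Curse of Horizon in Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evaluation of a target policy from one trajectory of a behavior policy, in a discounted Markov decision process with horizon $H=1/(1-\gamma)$. We assume that the importance sampling ratios are at most $\bar\rho$, that the behavior policy covers the target's state distributions up to a factor $C$, and that the value function belongs to a given function class. Earlier guarantees under these conditions alone are exponential in $H$. We show that the sample complexity is $\exp(\Theta(\sqrt H))$, and we determine the constant in the exponent when $C$ is large and the error tolerance is small. The upper bound is attained by an online scheme with bounded eligibility traces, which records the weight cut from the trace and issues it again at other states. The scheme tolerates approximation error and makes the matrix of least-squares temporal-difference learning positive definite. The lower bound applies to every estimator, with two features and any $C>1$. We also show that one-step methods and methods without features both need $\exp(\Omega(H))$ samples.

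## 1 Introduction

We study off-policy policy evaluation with function approximation in a discounted Markov decision process (MDP). Two classical approaches lie at opposite extremes. Importance sampling corrects whole trajectories, and its variance can be exponential in the horizon (Precup et al., 2000). One-step temporal-difference (TD) learning avoids long products of ratios, but it solves a projected equation that can be singular or have a poor solution. The purpose of this paper is to determine how much can be gained between these extremes.

Our starting point is the work of Yu, Mahmood and Sutton (2018). Building on Retrace (Munos et al., 2016) and ABQ (Mahmood et al., 2017), they keep the eligibility traces bounded by letting $\lambda$ depend on the history, and they identify the generalized Bellman equation that the resulting algorithm solves. Their analysis is asymptotic. It leaves open how small the traces can be if the answer is to be accurate, and whether some other method could do much better.

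These questions are tied to a basic problem in offline reinforcement learning. Suppose the value function can be represented (*realizability*) and the data cover the relevant states (*coverage*). Chen and Jiang (2019) conjectured that these two conditions do not suffice for learning with polynomially many samples. Foster et al. (2022) proved this for independent transitions, and Jia et al. (2024) proved it for policy evaluation from trajectories. To our knowledge, no algorithm was known to be subexponential in the horizon under these conditions.

We give such an algorithm and prove a matching lower bound. Let $n^*$ be the trajectory length needed, in the worst case, to estimate the normalized value of the target policy with error $\varepsilon$. For fixed $\bar\rho>1$, $C>1$ and small $\varepsilon$, we show that $\ln n^*=\Theta(\sqrt H)$. If $C$ and $1/\varepsilon$ tend to infinity at most polynomially in $H$, then

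$$
\ln n^*=(1+o(1))\sqrt{2H\,\ln\bar\rho\;\ln C\;\ln(1/\varepsilon)} \tag{1.1}
$$

(see Theorems 2.1 and 3.1 and Corollary 3.1). The upper bound holds for linear features and for arbitrary finite function classes. It does not require the class to be closed under a Bellman operator or to represent density ratios. Both classical extremes need $\exp(\Omega(H))$ samples (Theorem 3.2), so traces of intermediate length give a superpolynomial improvement over each.

The square root arises as follows. Importance sampling over a block of $k$ steps multiplies a weight by at most $\bar\rho^k$. At the end of the block, we replace the accumulated weights with new ones that have the same feature averages. By coverage, the new weights need be only $C$ times as large as those with which the block began. Over $H$ steps, the largest weight is therefore about $\bar\rho^kC^{H/k}$, which is smallest when $k$ is of order $\sqrt H$. Shortening the blocks as the weights grow gives the constant in (1.1).

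Section 2 presents the scheme and its error bounds, including an application to least-squares TD (LSTD). Section 3 constructs a family of hard problems and derives the lower bounds.

## 2 Off-Policy TD Learning with Recycled Traces

We set out the problem in Section 2.1, describe the scheme in Section 2.2, and analyze it in Section 2.3.

### 2.1 Preliminaries

Consider an MDP with a finite state space $\mathcal S$, finitely many actions, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The target policy $\pi$ and the behavior policy $\pi^o$ induce transition matrices $P$ and $P^o$ on $\mathcal S$. We observe a trajectory $S_0,A_0,R_0,\dots,S_n$ of $\pi^o$ from an arbitrary initial state. The two policies are known, and the laws of the transitions and rewards are not. Rewards are scaled so that $|R_t|\le1-\gamma$. The value function $v_\pi(s)=\mathbb E^\pi_s[\sum_t\gamma^tR_t]$ then satisfies $\|v_\pi\|_\infty\le1$.

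**Condition 2.1 (Policies).**

(i) For some $\bar\rho>1$, $\pi(\cdot\mid s)\le\bar\rho\,\pi^o(\cdot\mid s)$ for all $s$.

(ii) $P^o$ is irreducible, with invariant distribution $\mu$. There is a matrix $D$ with $(I-P^o)D=I-\mathbf 1\mu^\top$ and $\|D\|_\infty\le\tau$.

Every irreducible chain satisfies (ii) for some $\tau$. If the chain has mixing time $t_{\rm mix}$, the choice $D=\sum_{t\ge0}((P^o)^t-\mathbf 1\mu^\top)$ gives $\tau\le4t_{\rm mix}$. If $T$ is the hitting time of a fixed state $\bar s$, we may also take

$$
\tau=2\max_s\mathbb E_s[T]. \tag{2.1}
$$

To see this, put $(Dh)(s)=\mathbb E_s[\sum_{t<T}(h(S_t)-\mu^\top h)]$. The required equation holds away from $\bar s$. It then holds at $\bar s$ too, since both sides have $\mu$-mean zero.

**Condition 2.2 (Coverage).** For some $C>1$, $\mu^\top P^k\le C\mu^\top$ componentwise for all $k\ge1$.

This is the concentrability condition for the target policy started from $\mu$. It holds with $C=c_2/c_1$ if $P$ has an invariant distribution between $c_1\mu$ and $c_2\mu$.

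**Condition 2.3 (Features).** For some $p\in[2,\infty)$, the feature vectors $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|_p\le1$.

We write $\Phi\theta$ for the function $s\mapsto\phi(s)^\top\theta$, and $p'$ for the conjugate exponent of $p$. Given a known interest function $i:\mathcal S\to[0,1]$, our first goal is to estimate

$$
\eta=\sum_s\mu(s)\,i(s)\,v_\pi(s).
$$

The whole value function will be recovered by using several interest functions.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the trajectory up to $S_t$. Define

$$
\rho_t=\frac{\pi(A_t\mid S_t)}{\pi^o(A_t\mid S_t)},\qquad \rho_s^t=\prod_{l=s}^t\rho_l,\qquad \delta_t(v)=\rho_t\big(R_t+\gamma v(S_{t+1})\big)-v(S_t),
$$

with empty products equal to 1. Then $\mathbb E[\delta_t(v_\pi)\mid\mathcal F_t]=0$. For every bounded $\mathcal F_t$-measurable random function $h$ on $\mathcal S$, a change of measure gives

$$
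\mathbb E\big[\rho_t^{t+k-1}h(S_{t+k})\mid\mathcal F_t\big]=(P^kh)(S_t). \tag{2.2}
$$

Throughout the paper, $a=\ln\bar\rho$ and $b=\ln C$.

### 2.2 Our Scheme

#### 2.2.1 Formulation and Examples

Fix $\varepsilon\in(0,1/2]$ and put

$$
\Lambda=\sqrt{\frac{2ab\ln(1/\varepsilon)}{\ln(1/\gamma)}},\qquad M=\bar\rho\exp(\Lambda),\qquad J=\lceil\Lambda/b\rceil .
$$

The scheme has levels $j=0,\dots,J-1$. Level $j$ uses the $k_j$-step Bellman equation, where

$$
k_j=\lceil(\Lambda-jb)/a\rceil .
$$

Let $\Gamma_0=1$ and $\Gamma_{j+1}=\gamma^{k_j}\Gamma_j$. Comparison with an integral gives $\sum_jk_j\ge\Lambda^2/(2ab)$. Hence

$$
C^j\bar\rho^{\,k_j}\le M\quad(j<J),\qquad \Gamma_J\le\varepsilon. \tag{2.3}
$$

At time $t$, level $j$ issues a weight $w_{j,t}\in[0,C^j]$. It carries this weight forward by importance sampling for $k_j$ steps and then cuts it. The weight cut at time $t$ is

$$
o_{j,t}=w_{j,t-k_j}\,\rho_{t-k_j}^{t-1},
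$$

where weights with negative time indices are zero.

Level 0 issues $w_{0,t}=i(S_t)$. Each higher level tries to issue again what the preceding level has cut. It keeps a memory vector $y_{j,t}\in\mathbb R^{d+1}$, initially zero, that records the difference between the two in feature space. Let $\bar\phi(s)=\frac12(\phi(s),1)$ and $\Psi(y)=\frac12\|y\|_p^2$. For $1\le j<J$, the updates are

$$
w_{j,t}=C^j\,\mathbb 1\big(\nabla\Psi(y_{j,t})^\top\bar\phi(S_t)>0\big),\qquad
y_{j,t+1}=y_{j,t}+(o_{j-1,t}-w_{j,t})\,\bar\phi(S_t). \tag{2.4}
$$

The eligibility trace is the discounted sum of the weights being carried:

$$
e_t=\sum_{j<J}\Gamma_j\sum_{l=0}^{k_j-1}\gamma^l\rho_{t-l}^{t-1}\,w_{j,t-l}. \tag{2.5}
$$

It can be computed from $e_{-1}=0$ by

$$
e_t=\gamma\rho_{t-1}e_{t-1}+\sum_{j<J}\big(\Gamma_jw_{j,t}-\Gamma_{j+1}o_{j,t}\big). \tag{2.6}
$$

The coefficients $\Gamma_j\gamma^l$ in (2.5) are distinct powers of $\gamma$, so they sum to at most $H$. By (2.3), the traces are bounded:

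$$
0\le\bar\rho\,e_t\le HM. \tag{2.7}
$$

Our estimate of $\eta$ is

$$
\hat\eta_n=\frac1n\sum_{t<n}e_t\rho_tR_t .
$$

The scheme has no stepsize and takes $O(Jd+k_0)$ operations per transition.

**Example 2.1 (Euclidean features).** For $p=2$ we have $\nabla\Psi(y)=y$. A level then issues weight exactly when the current augmented feature vector has a positive inner product with its memory vector. ∎

**Example 2.2 (A finite function class).** Suppose $v_\pi$ is one of $d$ arbitrary functions $f_1,\dots,f_d$ bounded by 1. Take $p=\max\{2,\ln d\}$ and $\phi=d^{-1/p}(f_1,\dots,f_d)$. Then $v_\pi=\Phi\theta$ with $\|\theta\|_{p'}=d^{1/p}<3$. The sample size in Theorem 2.1 below depends only logarithmically on $d$. ∎

#### 2.2.2 Comparison with Previous Work

Equation (2.6) can be written as $e_t=\lambda_t\gamma\rho_{t-1}e_{t-1}+\sum_j\Gamma_jw_{j,t}$ with a history-dependent $\lambda_t\in[0,1]$. It thus combines the follow-on trace of emphatic TD (Sutton et al., 2016) with history-dependent cutting of the kind studied by Yu et al. (2018) and Daley et al. (2023). In those schemes, cut weight is accounted for by bootstrapping. With function approximation, the error then depends on an oblique projection (Yu et al., 2018, Appendix B). We instead return the cut weight to the trace, until discounting has made it negligible.

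Sufficiently long multistep returns are known to stabilize off-policy TD (Chen et al., 2022). Under Condition 2.2, the $k$-step Bellman operator has modulus at most $\gamma^k\sqrt C$ in $L^2(\mu)$. This gives a contraction only when $k$ is of order $H\ln C$, and the variance can then be exponential in $H$. Polynomial guarantees are known under stronger assumptions, such as coverage of every individual transition distribution (Xie and Jiang, 2021) or linear realizability for all policies (Tkachuk et al., 2024).

Choosing weights by matching feature averages is the principle behind marginalized importance sampling (Liu et al., 2018; Uehara et al., 2020). Those methods aim at the true state density ratio, and Yuan et al. (2021) combine such a ratio with a short product of action ratios. Our weights need not approximate the density ratio. We pay a factor $C$ each time we match averages, and we do so only $J$ times. The greedy rule (2.4) is an instance of Blackwell's (1956) approachability strategy and is closely related to herding (Welling, 2009).

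### 2.3 Error Bounds

We first show that the memory vectors grow only like $\sqrt n$. We also show that each level issues a bounded weight per step on average, although a single weight can be as large as $C^j$. Put

$$
K=32(p-1)(k_0+\tau)M,\qquad Z_j=\sum_{t<n}\mathbb E[w_{j,t}].
$$

By (2.2), $\sum_{t<n}\mathbb E[o_{j,t}]\le Z_j$.

We use the following standard smoothness property (Beck, 2017, Example 5.11 and Lemma 5.7). With $\kappa=p-1$, for all $x$ and $y$,

$$
\|\nabla\Psi(y+x)-\nabla\Psi(y)\|_{p'}\le\kappa\|x\|_p,\qquad
\Psi(y+x)\le\Psi(y)+\nabla\Psi(y)^\top x+\tfrac\kappa2\|x\|_p^2. \tag{2.8}
$$

**Lemma 2.1.** *Under Conditions 2.1–2.3, if $n\ge J^2K$, then $Z_j\le4n$ for $0\le j<J$, and $2\,\mathbb E\|y_{j,n}\|_p\le\sqrt{8Kn}$ for $1\le j<J$.*

*Proof.* Fix $j\ge1$ and abbreviate $k=k_{j-1}$, $y_t=y_{j,t}$, $w_t=w_{j,t}$ and $o_t=o_{j-1,t}$. By (2.3), $o_t,w_t\in[0,M]$. Define

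$$
z_t=o_t+w_t,\qquad \psi_t(s)=\max\{0,\nabla\Psi(y_t)^\top\bar\phi(s)\}.
$$

The function $\psi_t$ is $\mathcal F_t$-measurable, and $\psi_0=0$. Since $\|\bar\phi(s)\|_p\le1$, (2.4) and (2.8) give $\|\psi_{t+1}-\psi_t\|_\infty\le\kappa z_t$ and

$$
\Psi(y_{t+1})-\Psi(y_t)\le o_t\psi_t(S_t)-C^j\psi_t(S_t)+\tfrac12\kappa Mz_t .
$$

For $t<k$ we have $o_t=0$. For $t\ge k$,

$$
o_t\psi_t(S_t)\le C^{j-1}\rho_{t-k}^{t-1}\,\psi_{t-k}(S_t)+\kappa M\sum_{s=t-k}^{t-1}z_s .
$$

Let $h_t=C^{j-1}P^k\psi_t-C^j\psi_t$. We sum over $t<n$, apply (2.2), and add the nonnegative terms $C^{j-1}\mathbb E[(P^k\psi_t)(S_t)]$ for $n-k\le t<n$. This yields

$$
\mathbb E\,\Psi(y_n)\le\sum_{t<n}\mathbb E[h_t(S_t)]+\kappa M\big(k+\tfrac12\big)\sum_{t<n}\mathbb E[z_t]. \tag{2.9}
$$

Because $\psi_t\ge0$, Condition 2.2 gives $\mu^\top h_t\le0$. With $U_t=Dh_t$, we therefore have $h_t\le U_t-P^oU_t$. Moreover, $U_0=0$ and $\|U_{t+1}-U_t\|_\infty\le2\tau\kappa Mz_t$. Summation by parts gives

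$$
\sum_{t<n}\mathbb E[h_t(S_t)]\le\sum_{t<n}\mathbb E\big[U_t(S_t)-U_t(S_{t+1})\big]
\le2\sum_{t<n}\mathbb E\|U_{t+1}-U_t\|_\infty\le4\tau\kappa M\sum_{t<n}\mathbb E[z_t].
$$

Substituting this into (2.9), and using $\sum_{t<n}\mathbb E[z_t]\le Z_{j-1}+Z_j$, we obtain

$$
4\,\mathbb E\|y_n\|_p^2\le K(Z_{j-1}+Z_j). \tag{2.10}
$$

The last coordinate of $y_n$ is $\frac12\sum_{t<n}(o_t-w_t)$. Consequently,

$$
Z_j-Z_{j-1}\le2\,\mathbb E\|y_n\|_p\le\sqrt K\big(\sqrt{Z_{j-1}}+\sqrt{Z_j}\big),
$$

so $\sqrt{Z_j}\le\sqrt{Z_{j-1}}+\sqrt K$. Since $Z_0\le n$, induction gives $\sqrt{Z_j}\le\sqrt n+j\sqrt K\le2\sqrt n$. The second assertion now follows from (2.10). ∎

**Theorem 2.1.** *Let Conditions 2.1–2.3 hold, let $B\ge1$, and suppose that*

$$
n\ \ge\ \frac{32(p-1)B^2J^2(k_0+\tau)+H^2}{\varepsilon^2}\;\bar\rho\exp(\Lambda). \tag{2.11}
$$

*Then, from every initial state,*

$$
\mathbb E|\hat\eta_n-\eta|\le10\varepsilon+8J\min_{\|\theta\|_{p'}\le B}\|v_\pi-\Phi\theta\|_\infty .
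$$

For fixed $\bar\rho$, $C$ and $\varepsilon$, the numbers $\Lambda$, $J$ and $k_0$ are all $O(\sqrt H)$. In particular, the approximation error is amplified only by a factor $O(\sqrt H)$. The bound does not involve the number of states or the conditioning of the features.

Before the proof, we state an application to LSTD. For each feature $\phi_l$, run the scheme twice, with the positive and negative parts of $\phi_l$ as interest functions. Let the difference of the two traces be the $l$th component of a vector trace $\mathbf e_t$. LSTD computes $\theta_n$ from the equation $\sum_{t<n}\mathbf e_t\delta_t(\Phi\theta)=0$, whose matrix is

$$
G_n=\frac1n\sum_{t<n}\mathbf e_t\big(\phi(S_t)-\gamma\rho_t\phi(S_{t+1})\big)^\top .
$$

**Corollary 2.1.** *Let Conditions 2.1–2.3 hold with $p=2$, and let $\Sigma=\sum_s\mu(s)\phi(s)\phi(s)^\top$ have smallest eigenvalue at least $\omega>0$. Given $\zeta\in(0,1/2)$, use $\varepsilon=\zeta\omega/(32d^2)$ in the scheme. Fix any $\theta$, and any $n$ satisfying (2.11) with $B=1$. Then, with probability at least $1-2\zeta$, we have $x^\top G_nx\ge\frac\omega2\|x\|_2^2$ for all $x$, and*

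$$
\|\theta_n-\theta\|_2\le\frac{8d}{\zeta\omega}\Big(H\sqrt{M/n}+5J\|v_\pi-\Phi\theta\|_\infty\Big).
$$

Here the bound on the traces does not depend on $n$, and no truncation bias remains in the realizable case.

*Proof of Theorem 2.1.* Condition (2.11) says that $n\ge(B^2J^2K+H^2M)/\varepsilon^2$, so Lemma 2.1 applies. For a function $v$ on $\mathcal S$, put

$$
\mathcal L_n(v)=\frac1n\sum_{t<n}e_t\big(v(S_t)-\gamma\rho_tv(S_{t+1})\big).
$$

Then $\hat\eta_n=\mathcal L_n(v_\pi)+\frac1n\sum_{t<n}e_t\delta_t(v_\pi)$.

The terms of the last sum are martingale differences. Since $|R_t+\gamma v_\pi(S_{t+1})|\le1$, we have $\mathbb E[\delta_t(v_\pi)^2\mid\mathcal F_t]\le\bar\rho$. By (2.2), (2.5) and Lemma 2.1, $\sum_{t<n}\mathbb E[e_t]\le4Hn$. Together with (2.7), this bounds the variance of the sum by $4H^2Mn$. Thus

$$
\mathbb E\Big|\frac1n\sum_{t<n}e_t\delta_t(v_\pi)\Big|\le2H\sqrt{M/n}\le2\varepsilon. \tag{2.12}
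$$

Next, (2.6) gives the identity

$$
\begin{aligned}
n\mathcal L_n(v)={}&\sum_{t<n}i(S_t)v(S_t)-\sum_{j=1}^{J-1}\Gamma_j\sum_{t<n}(o_{j-1,t}-w_{j,t})v(S_t)\\
&-\Gamma_J\sum_{t<n}o_{J-1,t}\,v(S_t)-\gamma\rho_{n-1}e_{n-1}v(S_n).
\end{aligned}
$$

We treat the four terms in order.

For the first, let $h=iv-\mu^\top(iv)$. Then $\|h\|_\infty\le2\|v\|_\infty$. By Condition 2.1(ii) and telescoping, $|\mathbb E[\sum_{s=t}^{n-1}h(S_s)\mid\mathcal F_t]|\le2\tau\|v\|_\infty$. Therefore

$$
\mathbb E\Big(\sum_{t<n}h(S_t)\Big)^2\le2\sum_{t<n}\mathbb E\Big[h(S_t)\sum_{s=t}^{n-1}h(S_s)\Big]\le8n\tau\|v\|_\infty^2 .
$$

For the second, write $v=\Phi\theta+(v-\Phi\theta)$ with any $\theta$. The contribution of $\Phi\theta$ to the $j$th inner sum is exactly $2(\theta,0)^\top y_{j,n}$. By Lemma 2.1, that inner sum has expected absolute value at most

$$
\|\theta\|_{p'}\sqrt{8Kn}+8n\|v-\Phi\theta\|_\infty .
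$$

The third term has expected absolute value at most $4n\varepsilon\|v\|_\infty$, by (2.3) and Lemma 2.1. The fourth is at most $HM\|v\|_\infty$ in absolute value, by (2.7).

Our choice of $n$ gives $\sqrt{8\tau/n}\le\varepsilon/2$, $HM/n\le\varepsilon/2$ and $J\sqrt{8K/n}\le3\varepsilon/B$. Hence, for every $v$ and $\theta$,

$$
\mathbb E\big|\mathcal L_n(v)-\mu^\top(iv)\big|\le5\varepsilon\|v\|_\infty+\frac{3\varepsilon}{B}\|\theta\|_{p'}+8J\|v-\Phi\theta\|_\infty. \tag{2.13}
$$

Taking $v=v_\pi$ and adding (2.12) proves the theorem. ∎

*Proof of Corollary 2.1.* Apply (2.13) with $v$ equal to a feature and $\theta$ the corresponding unit vector. Each entry of $G_n-\Sigma$ then has expected absolute value at most $16\varepsilon$. Thus $\mathbb E\|G_n-\Sigma\|_2\le16d^2\varepsilon=\zeta\omega/2$, and $\|G_n-\Sigma\|_2\le\omega/2$ with probability at least $1-\zeta$. On this event the first assertion holds, and $\|G_n^{-1}\|_2\le2/\omega$.

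Now put $v=v_\pi-\Phi\theta$. We have

$$
G_n(\theta_n-\theta)=\frac1n\sum_{t<n}\mathbf e_t\delta_t(v_\pi)+\frac1n\sum_{t<n}\mathbf e_t\big(v(S_t)-\gamma\rho_tv(S_{t+1})\big).
$$

Use (2.12) for the first sum, and (2.13) with the zero parameter vector for the second. Each component of the right side has expected absolute value at most $4H\sqrt{M/n}+20J\|v\|_\infty$. A second application of Markov's inequality finishes the proof. ∎

**Remark 2.1 (About the conditions).** Coverage was used only to obtain $\mu^\top P^k\psi\le C\mu^\top\psi$, where $k\le k_0$ and $\psi$ is the positive part of an affine function of the features. The results hold under this weaker condition, which concerns only the first $O(\sqrt H)$ steps of the target policy. ∎

## 3 Lower Bounds

We now show that no estimator can improve on the exponent $\Lambda$ by more than a constant factor, and that this factor tends to 1 for large $C$ and small $\varepsilon$. In this section $i\equiv1$ and $p=2$.

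Two devices in the construction come from earlier work. Hiding part of the state behind a large random labeling is due to Foster et al. (2022). Letting the behavior policy resample the hidden part during a long block is due to Jia et al. (2024), and is also used by Liu et al. (2026). Since such blocks lengthen the horizon, a square root is already implicit in the finite-horizon reduction of Jia et al., with a coverage constant that grows with $H$. Our construction uses shrinking blocks to obtain the sharp constant, and it works for every $C>1$.

### 3.1 A Family of Hard Problems

Fix $\alpha\in(C^{-1/3},1)$ and put

$$
u=\frac{1-\alpha}{1+\alpha},\qquad u'=(1-1/\bar\rho)\,u,\qquad q=\frac1{C\alpha^3},\qquad \beta=\ln(1/q),\qquad g=\lceil\beta/a\rceil .
$$

Note that $q<1$ and $\alpha=(1-u)/(1+u)$. We choose afresh an integer $J\ge1$ and lengths satisfying

$$
k_0\ge\dots\ge k_{J-1}\ge2g,\qquad k_{j-1}\le k_j+g. \tag{3.1}
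$$

Starting from $V_J=u$, define $V_j$ and $W_j$ for $j<J$ by

$$
V_j=\gamma^{k_j}W_j,\qquad W_j=(1-u)V_j+u\gamma^gV_{j+1}. \tag{3.2}
$$

Solving gives $V_j=\gamma^gV_{j+1}\mathbb E[\gamma^{k_jY}]$, where $Y$ is geometric on $\{1,2,\dots\}$ with mean $1/u$. By Jensen's inequality,

$$
\gamma^{g+k_j/u}V_{j+1}\le V_j\le\gamma^gV_{j+1},\qquad 0<W_j\le u. \tag{3.3}
$$

For each sign $\sigma\in\{-1,+1\}$ we define an MDP with actions 0 and 1. The target policy always takes action 1, and the behavior policy takes it with probability $1/\bar\rho$. The states are arranged as loop 0, gate 0, loop 1, gate 1, and so on up to gate $J-1$, followed by a single state $\Delta$.

**Loops.** A state of loop $j$ consists of a position $l\in\{0,\dots,k_j-1\}$, a mark $\xi\in\{-1,0,1\}$, and a type, *stuck* or *free*. At position 0 the type is always stuck. The reward is $(1-\gamma)\xi$. From a position $l<k_j-1$, both actions advance the position and keep the mark. Action 1 also keeps the type. Action 0 changes the type by one of two rules:

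- **Rule A.** The type is drawn anew and is stuck with probability $\alpha$.
- **Rule B.** Let $g'=\lceil\ln(1/\alpha)/a\rceil$, and suppose $g'<k_j$. At positions $l<g'$, a stuck type becomes free with a probability chosen so that, under $\pi^o$, it remains stuck with probability $\alpha^{1/g'}$. The type is otherwise unchanged.

At the last position, either action ends the lap with an outcome in $\{+1,-1,\text{exit}\}$. An outcome $\pm1$ starts a new lap of loop $j$ with that mark, and an exit leads to gate $j$. The outcome has law $Q^{\rm st}$ or $Q^{\rm fr}$ according to the type, where

$$
Q^{\rm st}=\Big(\frac{1+\sigma W_j}2,\frac{1-\sigma W_j}2,0\Big),\qquad
\alpha Q^{\rm st}+(1-\alpha)Q^{\rm fr}=\bar Q:=\Big(\frac{1-u}2,\frac{1-u}2,u\Big). \tag{3.4}
$$

This defines a probability law $Q^{\rm fr}$, because $\alpha(1+W_j)\le1-u$. Its exit probability is $(1+u)/2$. Thus either type gives each mark probability at most $(1+u)/2$.

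**Gates.** Gate $j$ has positions $0,\dots,g-1$ and zero reward. Action 1 advances. Action 0 advances with a probability chosen so that the overall probability of advancing under $\pi^o$ is $q^{1/g}\ge1/\bar\rho$. Otherwise it resets the process to $\bar s$, the state of loop 0 with position 0 and mark 0. Advancing from the last position enters loop $j+1$ at position 0 with mark 0, or enters $\Delta$ if $j=J-1$.

**The final state.** At $\Delta$ the reward is $(1-\gamma)\sigma u$. Action 1 stays there. Action 0 resets to $\bar s$ with probability $u/(2k_0)$ and otherwise stays.

We call everything in a state except its type its *visible part*. The two features depend only on the visible part and do not depend on $\sigma$:

| State | $\phi_1$ | $\phi_2$ |
|---|---|---|
| loop $j$, position $l$, mark $\xi$ | $\xi(1-\gamma^{k_j-l})$ | $\gamma^{k_j-l}W_j$ |
| gate $j$, position $l$ | $0$ | $\gamma^{g-l}V_{j+1}$ |
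| $\Delta$ | $0$ | $u$ |

Under the target policy, every new lap is stuck and the process stays in its loop. This is what makes coverage hold. Under the behavior policy, the outcomes appear to have law $\bar Q$, which reveals nothing about $\sigma$.

**Lemma 3.1.** *Under either rule, $v_\pi=\phi_1+\sigma\phi_2$, and Conditions 2.1–2.3 hold with $\tau=12k_0/(u'(1-q))$. Moreover,*

$$
\sigma\eta\ \ge\ u\,\gamma^{\sum_{j<J}(g+k_j/u)}. \tag{3.5}
$$

*Proof.* **Values.** Since $|\phi_1|+|\phi_2|\le1$, Condition 2.3 holds. The function $v=\phi_1+\sigma\phi_2$ satisfies the Bellman equation for $\pi$ by direct substitution, except possibly at the last position of a loop. There we need the mean of $v$ at the next state to be $\sigma W_j$. Under $Q^{\rm st}$ this mean is $\sigma W_j(1-\gamma^{k_j})+\sigma V_j=\sigma W_j$. Under $\bar Q$ it is $\sigma W_j$ by (3.2). By (3.4), the same holds under $Q^{\rm fr}$. Hence $v=v_\pi$.

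**The invariant distribution.** Every state is reachable from $\bar s$ and leads back to it, so $P^o$ is irreducible. Let $\alpha_l$ be the probability under $\pi^o$ of being stuck at position $l$ of a lap. It does not depend on the mark, is nonincreasing in $l$, and is at least $\alpha$. The law of a lap's outcome is therefore a convex combination of $Q^{\rm st}$ and $\bar Q$. It follows that each of the marks $\pm1$ has probability at least $(1-u)/2$, and that $\sigma$ is at least as likely as $-\sigma$. The exit probability $u_j$ is $(1-\bar\rho^{\,1-k_j})u$ under Rule A and $u$ under Rule B, so $u'\le u_j\le u$.

Under $\mu$, all positions of loop $j$ have the same mass $X_j$. Let $X_j(\xi)$ be the part with mark $\xi$, and put $I_j=X_j(0)$. Let $I_J$ be the stationary flow into $\Delta$. Balance of flows gives

$$
I_j=u_jX_j,\qquad I_{j+1}=qI_j,\qquad X_j(\sigma)\ge X_j(-\sigma)\ge\tfrac{1-u}2X_j,\qquad \mu(\Delta)=\frac{2k_0I_J}{u'}. \tag{3.6}
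$$

Position $l$ of gate $j$ has mass $q^{l/g}I_j$. The stuck state of loop $j$ with position $l$ and mark $\xi$ has mass $\alpha_lX_j(\xi)$.

By (3.6), $\sigma\mu^\top\phi_1\ge0$. By (3.3), $\phi_2\ge V_0$ everywhere. Thus $\sigma\eta\ge V_0$, and (3.3) gives (3.5).

**The hitting time of $\bar s$.** Finishing a current gate takes at most $k_0$ steps. The expected number of loops visited before a reset is at most $1/(1-q)$. Each loop and its gate take at most $k_0(1+1/u')+g\le3k_0/u'$ steps in expectation. The expected stay at $\Delta$ is $2k_0/u'$. The total is at most $6k_0/(u'(1-q))$, and (2.1) gives the stated $\tau$.

**Coverage.** Start the target policy from $\mu$. We bound the ratio of each state's mass at time $t$ to its mass under $\mu$.

- Free mass is never created, and $1-\alpha_l$ is nondecreasing in $l$. The ratio at a free state is therefore at most 1.
- It follows that the flow into gate $j$ is at most $I_j$ per step, and is zero from time $k_j$ on. The ratio at a gate state is at most $1/q$.
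- For $j\ge1$, the flow into loop $j$, or into $\Delta$ if $j=J$, is at most $I_j/q$ per step. It is zero from time $k_{j-1}+g$ on. No mass enters loop 0. The ratio is thus at most $1/(q\alpha)$ at a stuck state with mark 0. By (3.6), it is at most $1+u/q$ at $\Delta$.
- The mass at one position of loop $j$ comes from one initial position, and from entries at times in one residue class modulo $k_j$. By (3.1), $k_{j-1}+g\le2k_j$, so at most two such times contribute. This mass is therefore at most $X_j+2I_j/q\le X_j(1+2u/q)$.
- Consider a stuck state at position $l$ with mark $\pm1$. If $t\le l$, the ratio is at most $1/\alpha$. If $t>l$, the mass came from the end of an earlier lap and is at most $X_j(1+2u/q)(1+u)/2$. Its mass under $\mu$ is at least $\alpha X_j(1-u)/2$. The ratio is at most $(1+2u/q)/\alpha^2$.

Since $1+2u\le1/\alpha$, all these ratios are at most $1/(q\alpha^3)=C$. ∎

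The learner observes the full state, so we must still conceal the types. Encode the type as a bit $x$, and fix a function $\chi:\{1,\dots,N\}\to\{0,1\}$. Whenever a loop state at a position $l\ge1$ is entered, draw a label $z$ uniformly from $\{1,\dots,N\}$. Let the state consist of the visible part together with $(z,\,x\oplus\chi(z))$, where $\oplus$ is addition modulo 2.

This defines a fully observed finite MDP, which we call a *masked version*. Its state space, policies and features do not depend on $\chi$ or $\sigma$. The labels are uniform under $\mu$ and under every $\mu^\top P^k$, so coverage is preserved. The values and the hitting time of $\bar s$ are unchanged.

**Lemma 3.2.** *Consider data containing at most $n'$ states, and call the data with the types deleted the visible record. Suppose there is a set of visible records, of probability at least $3/4$, each of which has the same probability for both signs. Suppose also that $\sigma\eta\ge4\varepsilon$ for both signs. If $N\ge2(n')^2$, then every estimator has expected absolute error at least $2\varepsilon$ on some masked version.*

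*Proof.* Draw $\chi$ uniformly at random. With probability at least $3/4$, the observed labels are distinct. Given distinct labels, the masked bits are independent fair bits, whatever the types. Hence the laws of the full data for the two signs agree pointwise on a set of probability at least $1/2$. The two values of $\eta$ differ by at least $8\varepsilon$. The sum of the two expected errors, averaged over $\chi$, is therefore at least $4\varepsilon$. ∎

### 3.2 The Sample Complexity of Off-Policy Evaluation

Let $\mathcal P(\gamma,\bar\rho,C,\tau)$ be the class of problems that satisfy Conditions 2.1–2.3 and have $v_\pi=\Phi\theta$ for some $\|\theta\|_2\le2$. The finite state space, the dimension and the initial state are arbitrary. An estimator may be randomized and may use the policies, the feature map, the constants and the entire trajectory. Let $n^*$ be the least $n$ for which some estimator has expected absolute error at most $\varepsilon$ throughout the class.

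**Theorem 3.1.** *Fix $\alpha\in(C^{-1/3},1)$, with $u,u',q,\beta$ as in Section 3.1. Let $0<\varepsilon<u/4$ and*

$$
\Lambda'=\sqrt{\frac{2au\beta\,\ln(u/(4\varepsilon))}{\ln(1/\gamma)}} .
$$

*If $\Lambda'\ge5(a+\beta)$ and $\tau\ge12\Lambda'/(au'(1-q))$, then*

$$
n^*\ \ge\ \frac{u\beta}{8\Lambda'}\exp\big(\Lambda'-5(a+\beta)\big).
$$

*This holds even for problems with two actions and two features.*

Together with Theorem 2.1, this determines the order of $\ln n^*$.

**Corollary 3.1.** *Fix $\bar\rho>1$, take $\tau=H$, and let $\gamma\to1$.*

*(i) For every fixed $C>1$ there is $\varepsilon_0(C)>0$ such that $\ln n^*=\Theta(\sqrt H)$ for every fixed $\varepsilon<\varepsilon_0(C)$.*

*(ii) If $C\to\infty$ and $\varepsilon\to0$, with $C$ and $1/\varepsilon$ at most polynomial in $H$, then (1.1) holds.*

*In both cases the upper bound is attained by the scheme of Section 2.2.*

The next theorem shows that multistep data and function approximation are each necessary for this rate.

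**Theorem 3.2.** *In the setting of Corollary 3.1(i), there is $c>0$ such that the following hold for all $\gamma$ close enough to 1.*

*(i) Suppose the data are $n$ independent stationary segments of $\ell$ transitions each, where $1\le\ell\le\sqrt H$. Then expected error at most $\varepsilon$ throughout the class requires $n\ge\exp(cH/\ell)$.*

*(ii) If realizability is dropped from the definition of the class, then $n^*\ge\exp(cH)$.*

**Remark 3.1 (On the length of traces).** The case $\ell=1$ of Theorem 3.2(i) covers every method that learns from independent transitions. Part (ii) covers estimators whose guarantees make no use of the features, such as importance sampling. Part (i) also shows that segments of length $o(\sqrt H)$ cannot attain the optimal rate. Our scheme multiplies at most $k_0=O(\sqrt H)$ consecutive ratios. ∎

**Remark 3.2 (On estimating the whole value function).** Suppose $\hat v:\mathcal S\to[-1,1]$ has expected $L^1(\mu)$ error at most $\varepsilon/2$. Averaging it over $\lceil32\tau/\varepsilon^2\rceil$ further steps estimates $\eta$ with expected error at most $\varepsilon$, by the variance bound in the proof of Theorem 2.1. The lower bounds in Corollary 3.1 therefore apply to estimating $v_\pi$ as well. ∎

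### 3.3 Proofs of Theorems 3.1–3.2 and Corollary 3.1

Write $L'=\ln(u/(4\varepsilon))/\ln(1/\gamma)$, so that $u\gamma^{L'}=4\varepsilon$.

*Proof of Theorem 3.1.* Use Rule A, start the process at $\bar s$, and take

$$
J=\Big\lfloor\frac{\Lambda'-4(a+\beta)}\beta\Big\rfloor\ge1,\qquad k_j=\Big\lceil\frac{(J-j)\beta}a\Big\rceil+g .
$$

These lengths satisfy (3.1). Since $k_0\le\Lambda'/a$, Lemma 3.1 shows that all masked versions belong to the class.

We first check that the two values of $\eta$ are separated. Using $\beta/a\le g$ and $1\le g$, we have

$$
u\sum_{j<J}(g+k_j/u)\le\frac{J(J+1)\beta}{2a}+J+2Jg\le\frac{J^2\beta}{2a}+4Jg .
$$

Since $ag\le a+\beta$, the right side is at most

$$
\frac{\big(J\beta+4(a+\beta)\big)^2}{2a\beta}\le\frac{(\Lambda')^2}{2a\beta}=uL' .
$$

By (3.5), $\sigma\eta\ge4\varepsilon$.

Call a lap *revealing* if its first $k_j-1$ actions all equal 1. Call a visible record *uninformative* if it contains no revealing lap and no visit to $\Delta$. At the end of a lap that is not revealing, the type is the result of the latest redraw, and nothing visible has depended on that redraw. Given the visible past, the outcome therefore has law $\bar Q$. All other visible transitions, and all rewards outside $\Delta$, have laws that do not depend on $\sigma$. Thus every uninformative record has the same probability for both signs.

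An excursion from $\bar s$ reaches loop $j$ with probability $q^j$ and reaches $\Delta$ with probability $q^J$. A lap of loop $j$ is revealing with probability $r_j=\bar\rho^{\,1-k_j}\le q^{J-j}$. Once the loop is entered, a revealing lap occurs before the exit with probability

$$
\frac{r_j}{r_j+(1-r_j)u}\le\frac{r_j}u .
$$

At most $n$ excursions begin before time $n$. The visible record is therefore uninformative except with probability at most $nq^J(J/u+1)\le2nJq^J/u$.

This is at most $1/4$ whenever $n\le u\exp(J\beta)/(8J)$, and Lemma 3.2 then shows that no estimator achieves error $\varepsilon$. Finally, $\Lambda'-5(a+\beta)\le J\beta\le\Lambda'$, which gives the stated bound. ∎

*Proof of Corollary 3.1.* We have $1/\ln(1/\gamma)=(1+o(1))H$. Theorem 2.1, applied with $\varepsilon/10$ and $B=2$, gives in both cases

$$
\ln n^*\le(1+o(1))\sqrt{2abH\ln(10/\varepsilon)}+O(\ln H).
$$

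For (i), apply Theorem 3.1 with $\alpha=C^{-1/6}$ and put $\varepsilon_0(C)=u/4$. Then $\Lambda'=\Theta(\sqrt H)$.

For (ii), take $\alpha=1/b$, which is admissible for large $C$. Then $u\to1$ and $\beta=b-3\ln b=(1+o(1))b$. Hence $\Lambda'=(1+o(1))\sqrt{2abH\ln(1/\varepsilon)}$.

In both cases, $u'$ and $1-q$ are bounded away from zero, $\Lambda'=O(\sqrt H\ln H)$, and $a+\beta=O(\ln H)$. The hypotheses of Theorem 3.1 therefore hold for large $H$, and it gives $\ln n^*\ge\Lambda'-O(\ln H)$. ∎

*Proof of Theorem 3.2.* Take $\alpha=C^{-1/6}$. Then $L'=\Theta(H)$.

(i) Use Rule B, with all lengths equal to $k=\ell+g'+2g$ and with $J=\lfloor uL'/(2k)\rfloor=\Theta(H/\ell)$. For large $H$, Lemma 3.1 shows that the masked versions belong to the class and that $\sigma\eta\ge4\varepsilon$.

Under $\pi^o$ every lap ends with law $\bar Q$, so the stationary law of the visible state does not depend on $\sigma$. A segment that contains the end of a lap begins in that lap, at a position at least $k-\ell\ge g'$. Given its visible initial state, the type is stuck with probability exactly $\alpha$, and the type does not change before the lap ends. The visible record of a segment thus has the same law for both signs, apart from rewards at $\Delta$.

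Since $kI_0\le1$, (3.6) gives $\mu(\Delta)\le2q^J/u'$. The probability that any segment contains a reward at $\Delta$ is at most $2n\ell q^J/u'$. By Lemma 3.2, error $\varepsilon$ requires

$$
n>\frac{u'}{8\ell}\exp(J\beta).
$$

For $\ell\le\sqrt H$ and large $H$, this exceeds $\exp(cH/\ell)$ with a suitable $c>0$.

(ii) Use a single loop of length $k$ under Rule A, with marks $\pm1$, no gate and zero features. In (3.4), replace $W_j$ by $u$ and take $\bar Q=(\frac12,\frac12,0)$. The law $Q^{\rm fr}$ is valid because $\alpha(1+u)\le1$.

Start either policy from $\mu$. At all times, each position has mass $1/k$, and at least a fraction $\alpha$ of it is stuck. The law of the mark at each position is therefore a convex combination of $Q^{\rm st}$ and $\bar Q$. As in Lemma 3.1, the coverage ratio is at most 1 at free states. At stuck states it is at most $(1+u)/((1-u)\alpha)=\alpha^{-2}\le C$.

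Under $\pi$, the mean of $\sigma\xi$ is always nonnegative. It equals $u$ from time $2k$ on, since the mark has by then been drawn by a stuck type. Thus $\sigma\eta\ge u\gamma^{2k}$. Under $\pi^o$, the state with position 0 and mark $+1$ is reached in expected time at most $3k/(1-u)$.

We can therefore choose $k=\Theta(H)$ with $2k\le L'$ and $6k/(1-u)\le H$. Then $\sigma\eta\ge4\varepsilon$, and Condition 2.1 holds with $\tau=H$. Start the behavior policy at position 0 with mark $+1$. Visible records without a revealing lap have equal probabilities for the two signs. A revealing lap occurs within $n$ steps with probability at most $n\bar\rho^{\,1-k}$. The masking argument of Lemma 3.2 gives $n^*\ge\bar\rho^{\,k-1}/4$. ∎

## 4 Conclusion

Under realizability and coverage, off-policy evaluation from a trajectory has sample complexity $\exp(\Theta(\sqrt H))$. The rate is attained by cutting traces after $O(\sqrt H)$ steps and returning the cut weight through the features. Neither one-step learning nor importance sampling can attain it.

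Several questions remain. For fixed $C$ and $\varepsilon$, our bounds on $\ln n^*$ agree only up to a constant factor. We have measured approximation error in the supremum norm, and we have not optimized the polynomial factors or studied the scheme numerically. It would also be useful to choose the block lengths from the data, so that less variance is incurred on problems easier than the worst case.
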